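\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{ass}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}

\title{Universality and optimal design among all first order Metropolis--Hastings algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

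\begin{abstract}
We solve the high-dimensional optimal design problem for Metropolis--Hastings algorithms whose proposal sees the data only through the gradient at the current point. The proposal is otherwise an arbitrary Markov kernel. The target is the posterior of $n$ latent variables under an arbitrary prior and a smooth, strongly log-concave, non-degenerate location likelihood. We first show that every such algorithm that is faster than the random walk has asymptotically the Dirichlet form of the Langevin diffusion on functions of one coordinate. In particular, no proposal can be invariant to rescaling of the coordinates and also improve on the rate $n^{-1}$. We then determine the largest possible speed exactly. It is $C_h\theta_*^{-2/3}n^{-1/3}$, where $C_h\approx0.652$ and $144\theta_*^2$ is the residual variance in a regression of the third derivative of the log-likelihood on the first two. A three point proposal attains this speed for all priors with moderate gradients. Every algorithm that attains it proposes increments of one common size and accepts 57.4\% of its proposals. For product targets the same constant gives the smallest possible asymptotic variance, and one algorithm approaches this simultaneously for all bounded functions of a coordinate.
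\end{abstract}

\section{Introduction}

The theory of optimal scaling tells the user of a Metropolis--Hastings algorithm how to tune a proposal that has already been chosen. For product targets in dimension $n$, the random walk Metropolis should have proposal variance of order $n^{-1}$ and accept 23.4\% of its moves \cite{rgg}. For the Metropolis-adjusted Langevin algorithm the figures are $n^{-1/3}$ and 57.4\% \cite{rr}. The theory says much less about which proposal to choose. Having paid for a gradient, what is the best thing to do with it?

Vogrinc, Livingstone and Zanella \cite{vlz} made this question quantitative for the first order locally-balanced proposals of \cite{lz}, which derive from \cite{zanella} and include the Langevin and Barker proposals. These move the coordinates independently, using a balancing function and a noise distribution. The whole class shares the rate $n^{-1/3}$ and the 57.4\% rule, so its members are ranked by a constant, which \cite{vlz} computed and optimised. The best noise for the Barker proposal turned out to be Rademacher. The best member of the class was a three point proposal that leaves some coordinates where they are.

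That optimisation is effectively over three real parameters, and it leaves the general question open. A proposal could couple the coordinates, make occasional large jumps, use the prior exactly, or let the size of the gradient decide how far each coordinate moves. The last option is attractive, since it might remove the sensitivity to scale that motivated \cite{lz}. It is also unclear whether Langevin dynamics, the 57.4\% rule and Rademacher noise are features of one convenient class or are forced on any good use of a gradient. Finally, the three point proposal of \cite{vlz} needs a balancing function tailored to the target, and the authors ask whether an algorithm can be built from it.

Other work does not settle these points. The lower bounds of \cite{chewi,lst,wsc} concern the Langevin and Hamiltonian proposals, and those of \cite{pz} concern the use of multiple proposals. The shape of a random walk proposal is studied in \cite{nr}. Randomised step sizes and rotated Barker proposals are studied in \cite{grazzi,vu}, and gradient proposals that exploit a Gaussian prior in \cite{tp}. Better rates than $n^{-1/3}$ are obtained in \cite{durmus,dobson}, using higher derivatives or several gradients per proposal. We know of no exact efficiency bound that holds over all gradient-based proposals.

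In this paper we place no restriction on the form of the proposal. Section \ref{sec:framework} describes the setting, in which the prior is arbitrary and efficiency is averaged over the data. In Section \ref{sec:universal} we prove that every first order algorithm that beats the random walk rate has, on functions of one coordinate, the Langevin Dirichlet form multiplied by a single number, its speed. It follows that no such algorithm can be scale-free. In Section \ref{sec:optimal} we find the maximal speed, attain it, and show that the 57.4\% rule and increments of a common size are necessary for attaining it. For product targets we also find the minimal asymptotic variance, and give a three point proposal that needs no knowledge of the target and is more efficient than the Langevin algorithm.

The method differs from the usual one in optimal scaling \cite{vk,vlz}, since for an arbitrary proposal there is no acceptance ratio to expand. An accepted move looks the same forwards and backwards in time. Any statistical test for the direction of time therefore bounds the rate at which moves can be accepted, and we construct tests out of the part of the target that the gradient does not reveal. The link between acceptance and time reversal is classical \cite{bd}, as is the use of antisymmetric functions of an exchangeable pair \cite{stein}. Averaging over the unknown to remove super-efficiency is borrowed from estimation theory \cite{hajek}.

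\section{First order Metropolis--Hastings algorithms}\label{sec:framework}

\subsection{General framework}

If a proposal can be designed for a single known target then it can equal that target. A design problem must therefore say what the designer does not know. We take this to be the data.

Let $\Lambda$ be a distribution on a standard Borel space of \emph{types} $\omega$, and let $e^{\phi_\omega}$ be a measurable family of probability densities on $\R$. Write $\zeta=(\omega,r)$, $\zeta+z=(\omega,r+z)$, $\phi(\zeta)=\phi_\omega(r)$ and $D=\partial/\partial r$, and set
\[
\nu(d\zeta)=\Lambda(d\omega)e^{\phi_\omega(r)}dr,\qquad U=D\phi,\qquad V=D^2\phi,\qquad W=D^3\phi .
\]
Let $X$ have an arbitrary prior $\pi_n^0$ on $\R^n$. We observe $(\omega_i,y_i)_{i\le n}$, where the variables $\zeta_i=(\omega_i,X_i-y_i)$ are independent draws from $\nu$, independent of $X$. The target is the posterior
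\[
\pi_n(dx)\propto\pi_n^0(dx)\prod_{i=1}^n\exp\{\phi_{\omega_i}(x_i-y_i)\}.
\]
The gradient of the log-likelihood at $X$ is $\bU=(U_1,\dots,U_n)$, with $U_i=U(\zeta_i)$.

\begin{definition}
A first order algorithm proposes $x+Z$ with $Z\sim q(x,u,\cdot)$, where $u$ is the gradient of the log-likelihood at $x$. The Markov kernel $q$ can depend in any way on $n$, $\pi_n^0$ and $\nu$, but not on the data. The acceptance probability is any measurable function of $x$, $Z$ and the data for which detailed balance holds with respect to $\pi_n$.
\end{definition}

We also allow the \emph{product case}, in which the prior is flat, $y=0$ and $\pi_n(dx)=\prod_ie^{\phi_{\omega_i}(x_i)}dx$ with independent types. There we require that $q=q(u,\cdot)$ does not depend on $x$, as for all the proposals in \cite{vlz}. Statements about all priors include this case.

The definition covers the random walk, Langevin and Barker algorithms, their tamed, rotated and randomly scaled versions, the prior-informed samplers of \cite{tp}, and mixtures of these. Given the data, $X$ has law $\pi_n$, so we regard it as the current state of a stationary chain. We write $X'$ for the next state and $\zeta_i'=\zeta_i+(X_i'-X_i)$. Expectations $\E$ include the average over the data.

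\subsection{What the gradient leaves unknown}

Put $U_z(\zeta)=U(\zeta+z)$ and $\Delta_z(\zeta)=\phi(\zeta+z)-\phi(\zeta)$.

\begin{ass}\label{ass}
\begin{enumerate}[(i)]
\item Each $\phi_\omega$ is smooth, $\sup V<0$, and $D^k\phi$ is bounded in $(\omega,r)$ for each $k\ge2$.
\item For every $u$ we have $\var_\nu(V\mid U=u)>0$, and for every $z\ne0$ the law of $U_z$ given $U=u$ has a density.
\item For every $K$ there is an $\eta>0$ such that for all $|u|\le K$, $z\neq0$ and measurable $F:\R\to\R$,
\[
\nu\left\{|\Delta_z-F(U_z)|>\eta\min(1,|z|^3)\mid U=u\right\}\ge\eta .
\]
\end{enumerate}
\end{ass}

By (i), $r\mapsto U$ is a diffeomorphism of $\R$ for each $\omega$. In the coordinates $(\omega,u)$ we have $\nu=\Lambda(d\omega)p_\omega(u)du$, where $p_\omega=e^\phi/|V|$. Conditioning on $U=u$ always refers to the law proportional to $p_\omega(u)\Lambda(d\omega)$, and we write $\Pi f=\nu(f\mid U)$.

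Part (ii) says that the gradient does not reveal the curvature. Part (iii) says that the gradients at the two ends of a move do not predict the change in log-likelihood to a higher order than the trapezoidal rule does. Some such condition is needed, because if the gradient reveals the data then $q$ can sample $\pi_n$ exactly. This happens for Gaussian errors of known variance. The following result gives a natural family of examples.

\begin{proposition}\label{prop:example}
Consider the random effects model $y_{ij}=x_i-\varepsilon_{ij}$ with $J\ge4$ replicates and independent errors of density $e^\psi$. Suppose that $\psi$ is real analytic, $\sup\psi''<0$ and $\psi''=-c_0+\psi_0$ for a constant $c_0$. Suppose also that $\psi_0$ is integrable, is not identically zero, has bounded derivatives of all orders, and satisfies $t\psi_0(t)\to0$ as $|t|\to\infty$. Then Assumption \ref{ass} holds with $y_i=y_{i1}$ and $\omega_i=(y_{i1}-y_{ij})_{j\le J}$.
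\end{proposition}

One example is $\psi(t)=\text{const}-c_0t^2/2-(\delta^2+t^2)^{1/2}$, for any $c_0,\delta>0$.

\section{A universality result on the limiting dynamics}\label{sec:universal}

\subsection{Preliminaries}

Call $f(\zeta)$ \emph{regular} if $D^kf$ is bounded on $\{|U|\le K\}$ for all $k\ge0$ and $K$. Let $\T$ be the set of regular functions that vanish when $|U|$ is large. These can depend on the type in any measurable way. For $f\in\T$ define
\[
\D_n(f)=\frac1{2n}\sum_{i=1}^n\E\left[\{f(\zeta_i')-f(\zeta_i)\}^2\right],\qquad \D(f)=\frac12\nu\{(Df)^2\}.
\]
The first is the Dirichlet form of the algorithm, averaged over coordinates and data. The second is the same quantity for the Langevin diffusion $dX_t=\nabla\log\pi_n(X_t)dt/2+dB_t$.

Fix $\chi\in C_c^\infty(\R)$ with $\chi\ge0$, $\chi(0)>0$ and $\nu\{\chi(U)\}=1$. The \emph{speed} of an algorithm is
\[
s_n=\frac1n\sum_{i=1}^n\E\left[\chi(U_i)(X_i'-X_i)^2\,1(|X_i'-X_i|\le1)\right].
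\]
This is the expected squared jump distance per coordinate with the tails cut off. By the next theorem the choice of $\chi$ has no asymptotic effect when $ns_n\to\infty$.

\subsection{The Dirichlet form of a first order algorithm}

\begin{theorem}\label{thm:universal}
Let Assumption \ref{ass} hold and let $f\in\T$. There are constants $C$ and $C_f$ such that for every $n$, every prior and every first order algorithm, $s_n\le Cn^{-1/3}$ and
\[
|\D_n(f)-s_n\D(f)|\le C_f\left(n^{-1}+n^{-1/4}s_n^{3/4}\right).
\]
In particular, if $ns_n\to\infty$ then $\D_n(f)/s_n\to\D(f)$.
\end{theorem}

Above the random walk rate the limiting form thus has no jump part, and its diffusion coefficient depends neither on the gradient nor on the type. The threshold is sharp: updating one randomly chosen coordinate by a random walk step of fixed size gives $s_n\asymp n^{-1}$ and a pure jump form.

\subsection{Robustness to scale}

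In the product case call a proposal \emph{scale-free} if, for every positive diagonal matrix $A$ and every $u$ with non-zero entries, $q(A^{-1}u,\cdot)$ is the law of $AZ$ with $Z\sim q(u,\cdot)$. An example is a proposal whose $i$th step size is proportional to $1/|u_i|$. A scale-free proposal would need no diagonal preconditioning at all.

\begin{corollary}\label{cor:scale}
Under Assumption \ref{ass} there is a constant $C$ such that every scale-free first order algorithm has $s_n\le C/n$.
\end{corollary}

Complete robustness to scale therefore costs the whole dimensional advantage of using a gradient.

\section{Optimal choices among all first order algorithms}\label{sec:optimal}

\subsection{The efficiency bound and the optimal acceptance rate}

Regress $W$ linearly on $V$, conditionally on $U$, and let $R$ be the residual:
\[
\beta(U)=\frac{\cov_\nu(W,V\mid U)}{\var_\nu(V\mid U)},\qquad R=W-\Pi W-\beta(U)(V-\Pi V),\qquad\theta_*^2=\frac{\nu(R^2)}{144}.
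\]
The failure of $U$ to determine $V$ is akin to statistical curvature \cite{efron}, and $R$ measures a similar loss of information one derivative higher. We show in the appendix that $0<\theta_*<\infty$.

Let $h(\ell)=2\ell^2\Phi(-\ell^3\theta_*/2)$, where $\Phi$ is the standard Normal distribution function. By \cite[Theorem 3]{vlz}, $h$ has a unique maximiser $\ell_*$, and
\[
h_*=h(\ell_*)=C_h\theta_*^{-2/3},\qquad C_h\approx0.652,\qquad\alpha_*=2\Phi(-\ell_*^3\theta_*/2)\approx0.574 .
\]

\begin{theorem}\label{thm:bound}
Under Assumption \ref{ass}, every sequence of priors and first order algorithms satisfies
\[
\limsup_{n\to\infty}n^{1/3}s_n\le h_* .
\]
If $n^{1/3}s_n\to h_*$, then the acceptance rate converges to $\alpha_*$, and for every $\epsilon>0$ the proposed increments satisfy
\[
\frac1n\#\left\{i:\big|n^{1/6}|Z_i|-\ell_*\big|>\epsilon\right\}\to0\quad\text{in probability.}
\]
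\end{theorem}

The lower bound $(A_\phi-C_\phi^2/B_\phi)/144$ found in \cite[Section 4.3]{vlz} has the same form as $\theta_*^2$. It is the residual variance of $W/12$ after regression on the single function $UV$. Theorem \ref{thm:bound} says that an arbitrary proposal can enlarge the set of regressors to the functions $f_1(U)+f_2(U)V$, and can gain nothing else.

\begin{example}\label{ex:compare}
With expectations taken under $\nu$, the constants given in \cite[Examples 1 and 2]{vlz} for the Langevin proposal and for the Barker proposal with sixth noise moment $\mu_6$ are
\[
\theta_L^2=\frac{15\nu(W^2)+9\nu(|V|^3)}{144},\qquad\theta_B^2=\frac{\mu_6\,\nu\{(W+3UV)^2\}}{144}.
\]
Hence $\theta_L^2>15\theta_*^2$ and $\theta_B^2>\mu_6\theta_*^2$. The second inequality is strict because $\nu\{U(W+3UV)\}=\nu(2U^2V-V^2)<0=\nu(UR)$. The efficiencies $C_h\theta^{-2/3}$ of the Langevin and Gaussian Barker algorithms thus always fall short of $h_*$ by a factor of more than $15^{1/3}\approx2.47$.
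\end{example}

\subsection{A proposal that attains the bound}

Fix $\lambda\in(0,1)$, a step size $\sigma$, and functions $a,b$ with $a,b'\in C_c^\infty(\R)$. Let
\begin{equation}\label{eq:k}
k(u,z)=c(z)^{-1}\exp\left\{zu/2+z^2b(u)+z^3a(u)\right\},
\end{equation}
where $c(z)$ is chosen so that $\nu\{k(U,z)\}=1$. Let $e_i$ be the $i$th coordinate vector.

\begin{algorithm}
\caption{One iteration of the three point algorithm.}\label{alg}
\begin{enumerate}
\item Given $x$, compute the gradient $u$ of the log-likelihood and set $\tilde x\leftarrow x$. Choose the order $1,\dots,n$ or $n,\dots,1$ with equal probabilities.
\item For each $i$ in that order, set $Z_i=z$ with probability
\[
\frac12\min\left[1,\ \lambda k(u_i,z)\left\{\frac{\pi_n^0(\tilde x+ze_i)}{\pi_n^0(\tilde x)}\right\}^{1/2}\right],\qquad z=\pm\sigma,
\]
and $Z_i=0$ otherwise. Then set $\tilde x\leftarrow\tilde x+Z_ie_i$.
\item Accept $\tilde x$ with probability $\min[1,\pi_n(\tilde x)Q'/\{\pi_n(x)Q\}]$. Here $Q$ is the probability of the moves made in step 2, and $Q'$ is the probability that step 2, started at $\tilde x$ with the opposite order, returns $x$.
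\end{enumerate}
\end{algorithm}

The three point support is taken from \cite{vlz}, and a sequential scan within a proposal also appears in \cite{vu}. The atom at zero replaces the normalising constant of a locally-balanced proposal. Unlike that constant, it cancels from the acceptance ratio, which leaves $a$ and $b$ free. In the product case the order is irrelevant and the coordinates are proposed independently.

\begin{theorem}\label{thm:attain}
Let Assumption \ref{ass} hold. Suppose that we are in the product case, or that the priors have positive $C^1$ densities such that for every $\ell>0$
\begin{equation}\label{eq:prior}
n^{-1/6}\sup\left\{\|\nabla\log\pi_n^0(x)\|_\infty:\|x-X\|_\infty\le\ell n^{-1/6}\right\}\to0\quad\text{in probability.}
\end{equation}
Then Algorithm \ref{alg} with $\sigma=\ell n^{-1/6}$ satisfies
\begin{equation}\label{eq:speed}
n^{1/3}s_n\to2\lambda\ell^2\Phi(-\lambda^{1/2}\ell^3\theta/2),
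\end{equation}
where $\theta^2=\var_\nu\{W/12-b'(U)V+2a(U)\}$. The supremum of this limit over $\ell,\lambda,a,b$ is $h_*$. If these parameters are allowed to vary slowly with $n$, then $n^{1/3}s_n\to h_*$ is achieved.
\end{theorem}

Condition \eqref{eq:prior} holds, for instance, for Gaussian priors whose precision matrices have uniformly bounded absolute row sums, such as stationary autoregressions. The optimal parameters are $\lambda\uparrow1$ and cut-off versions of
\begin{equation}\label{eq:ab}
b'=\beta/12,\qquad a=(\beta\,\Pi V-\Pi W)/24 .
\end{equation}
These depend on the model. A large gain is available without them.

\begin{proposition}\label{prop:free}
In the product case let each coordinate independently move by $z=\pm\ell n^{-1/6}$ with probability $\min(1,\lambda e^{zu_i/2})/2$, and apply the Metropolis--Hastings correction. Under Assumption \ref{ass}(i) alone, \eqref{eq:speed} holds with $\theta^2=\nu(W^2)/144$.
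\end{proposition}

This includes targets with identical factors. By Example \ref{ex:compare}, after tuning $\ell$ this proposal is asymptotically more than $(15\lambda^2)^{1/3}$ times as efficient as the Langevin proposal, whatever the factors are. For Gaussian factors of any variances it has $\theta=0$, which is the super-efficiency observed in \cite{vlz}.

\subsection{Optimal asymptotic variances}

A large jump distance does not by itself give good estimates, and Algorithm \ref{alg} is confined to a lattice. We now show that $h_*$ is also the correct constant for the Monte Carlo error.

Consider the product case and let $L_0^2=\{f\in L^2(\nu):\nu(f\mid\omega)=0\}$. For $f\in L^2_0$, let $v_n(f)\in[0,\infty]$ be the asymptotic variance of the stationary ergodic averages of $f(\omega_i,x_i)$, averaged over $i$ and the types. For the Langevin diffusion this quantity is $v(f)=2\nu\{f(-\cL)^{-1}f\}$, where $\cL=(D^2+UD)/2$.

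\begin{theorem}\label{thm:var}
Let Assumption \ref{ass} hold in the product case.
\begin{enumerate}[(i)]
\item Every sequence of first order algorithms satisfies $\liminf n^{-1/3}v_n(f)\ge v(f)/h_*$ for all $f\in L_0^2$.
\item For every $\epsilon>0$ there is a sequence of first order algorithms such that $\limsup n^{-1/3}v_n(f)\le(1+\epsilon)v(f)/h_*$ for all bounded $f\in L_0^2$.
\end{enumerate}
\end{theorem}

The algorithm in (ii) is Algorithm \ref{alg} mixed with a small proportion of Langevin and random walk steps. It is irreducible and does not depend on $f$.

\section{Discussion}

The features that \cite{vlz} found by optimising within one class are necessary among all first order algorithms. A fast algorithm has the Langevin Dirichlet form, and an optimal one has increments of a common size and accepts 57.4\% of its proposals. Neither coupling the coordinates nor knowing the prior can raise the speed above $h_*n^{-1/3}$.

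The results concern reversible chains that make one accept--reject decision per gradient. They do not restrict Hamiltonian trajectories or sweeps with a separate decision for each coordinate. Nor do they restrict adaptive algorithms that learn the individual factors, and Corollary \ref{cor:scale} can be read as a reason why such learning is needed. Optimality is for functions of one coordinate, and global observables can favour a different tuning \cite{sg}. Theorem \ref{thm:universal} identifies Dirichlet forms and does not assert convergence of paths. Finally, the optimal constants are asymptotic and we have not run simulations. As observed in \cite{vlz}, for finite $n$ the atom at zero should not be made too small.

\appendix

\section{Proofs}

Constants $c,C>0$ can change from line to line. In Section \ref{app:3} they never depend on $n$, the prior or the algorithm.

\subsection{Section \ref{sec:framework}}

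\begin{proof}[Proof of Proposition \ref{prop:example}]
Identify $\zeta$ with the error vector $\varepsilon\in\R^J$. Then $\zeta+z$ adds $z$ to every entry, $U=\sum_j\psi'(\varepsilon_j)$, and (i) is immediate. The set $\{U=u\}$ is the graph of an analytic function of $(\varepsilon_1,\dots,\varepsilon_{J-1})\in\R^{J-1}$. Given $U=u$ these variables have a positive density, jointly continuous in $u$. Define
\begin{align*}
a_z(t)&=\frac{\psi'(t+z)-\psi'(t)}z,& b_z(t)&=\frac{\psi(t+z)-\psi(t)-z\{\psi'(t)+\psi'(t+z)\}/2}{z^3}&&(0<|z|\le1),\\
a_z(t)&=\psi'(t+z),& b_z(t)&=\psi(t+z)-\psi(t)-z\psi'(t+z)&&(|z|\ge1),
\end{align*}
treating the two ranges separately. Locally uniformly in $t$, the pair $(a_z',b_z')$ tends to $(\psi''',-\psi''''/12)$ as $z\to0$, and to $(-c_0,\int_t^{\pm\infty}\psi_0)$ as $z\to\pm\infty$. Adding these limits makes both ranges compact.

We claim that $\psi'',a_z',b_z'$ are linearly independent for every $z$ in the compact ranges. For finite $z$, take the Fourier transform of a linear relation. Away from the origin this gives $\hat\psi_0(s)P(s)=0$, where
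\[
P(s)=c_1+c_2e^{isz}+c_3\frac{e^{isz}-1}{is}\quad(z\ne0),\qquad P(s)=c_1+c_2is-c_3s^2\quad(z=0),
\]
and $(c_1,c_2,c_3)$ is an invertible linear function of the coefficients of the relation. Since $\hat\psi_0$ is non-zero on an interval, the entire function $P$ vanishes, and so the relation is trivial. For $z=\pm\infty$, differentiating a relation gives $c_1\psi_0'=c_3\psi_0$. This forces $c_1=c_3=0$, and then $c_2=0$.

Fix $u$ and $z$. Choose $\varepsilon_1,\varepsilon_2,\varepsilon_3$ at which the vectors $(\psi'',a_z',b_z')$ are independent, and choose the remaining entries so that $U=u$. At this point the map $(A,B)=\sum_j(a_z,b_z)(\varepsilon_j)$, defined up to additive constants and restricted to $\{U=u\}$, has rank two. By the inverse function theorem, the conditional law of $(A,B)$ dominates $c$ times Lebesgue measure on some square of side $c$. The same $c$ works for all nearby $(u,z)$, and so by compactness one $c$ works for all $|u|\le K$ and all $z$.

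Given $U=u$, the variable $U_z$ is an invertible affine function of $A$, and $\Delta_z$ is a function of $A$ plus $\pm\min(1,|z|^3)B$. This proves (iii). It also shows that $U_z$ is a non-constant analytic function on $\R^{J-1}$. Its critical set is therefore null and its law has a density. At $z=0$ we have $A=V$, which gives the rest of (ii).
\end{proof}

\subsection{Section \ref{sec:universal}}\label{app:3}

Let $\bz=(\zeta_1,\dots,\zeta_n)$. For a function $G(\bz,Z)$ put
\[
G^*(\bz,z)=G(\bz+z,-z),\qquad M(G)=\E[G\,1(\text{the proposal is accepted})].
\]
Call $G$ symmetric if $G^*=G$ and antisymmetric if $G^*=-G$. For $t=t(\zeta,z)$ put $M_1(t)=M\{\sum_it(\zeta_i,Z_i)\}$, and let $\Pi t$ denote the conditional expectation given $U$ with $z$ held fixed. We use only two facts about the algorithm.
\begin{enumerate}[(F1)]
\item By detailed balance, $M(G^*)=M(G)$.
\item We have $M(G)\le\E[G]$ for $G\ge0$. Under $\PP$, given $(\bU,Z)$, the $\zeta_i$ are independent with laws $\nu(\cdot\mid U=U_i)$.
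\end{enumerate}
The second holds because $\bz$ is independent of $X$, and $Z$ depends on $\bz$ only through $\bU$.

\begin{lemma}\label{lem:six}
For every $K$, $M_1\{1(|U|\le K)\min(1,z^6)\}\le C_K$.
\end{lemma}

\begin{proof}
For $z>0$ choose jointly measurable versions of
\begin{gather*}
g_z(u,u')=\nu(e^{\Delta_z}\mid U=u,U_z=u')\in(0,\infty),\qquad t(\zeta,z)=\tfrac12\{\Delta_z-\log g_z(U,U_z)\},\\
A_z(u,u')=\nu(e^{t}\mid U=u,U_z=u')\in(0,1].
\end{gather*}
The bound $A_z\le1$ follows from $\nu(e^{2t}\mid U,U_z)=1$. Set $g_{-z}(u',u)=1/g_z(u,u')$ and $A_{-z}(u',u)=A_z(u,u')$. The change of variables
\begin{equation}\label{eq:shift}
\nu(f)=\nu\{e^{\Delta_z}f(\zeta+z)\}
\end{equation}
shows that these are versions of the same conditional expectations for $-z$. Write $A=A_z(U,U_z)$, with $t=0$ and $A=1$ when $z=0$. Then $t$ is antisymmetric and $A$ is symmetric.

Let $H=\Pi(1-A)$. For each $z\ne0$ and almost every $u$,
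\begin{equation}\label{eq:hell}
\Pi(e^t/A)=1,\qquad H=\tfrac12\Pi\{(e^t-1)^2\}.
\end{equation}
Let $\mathcal N$ be the set of $(u,z)$ at which \eqref{eq:hell} fails. By (F1), (F2) and the density in Assumption \ref{ass}(ii),
\[
M\{(U_i,Z_i)\in\mathcal N\}\le\PP\{(U(\zeta_i+Z_i),-Z_i)\in\mathcal N\}=0,
\]
so $\mathcal N$ can be ignored under $M$.

Let a subscript $i$ denote evaluation at $(\zeta_i,Z_i)$, and put $G=\prod_iA_i^{-1}$ and $T=\sum_it_i$. By (F1), (F2) and \eqref{eq:hell},
\[
M\big(e^{\sum_i(1-A_i)}\big)\le M(G)\le M(G\cosh T)=M(Ge^T)\le1 .
\]
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\Pi e^{-(1-A)}\le e^{-H/2}$. Hence (F2) gives $M(e^{\sum_iH_i/2-\sum_i(1-A_i)})\le1$. By the Cauchy--Schwarz inequality $M(e^{\sum_iH_i/4})\le1$, and so $M_1(H)\le4$. Finally, \eqref{eq:hell} and Assumption \ref{ass}(iii) with $F=\log g_z(u,\cdot)$ give $H\ge c_K\min(1,z^6)$ for $|u|\le K$ outside $\mathcal N$.
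\end{proof}

Write $I_K=1(|U|\le K,|z|\le1)$ and $S_K=M_1(z^2I_K)$. Lemma \ref{lem:six}, H\"older's inequality and $M_1(1)\le n$ give
\begin{equation}\label{eq:holder}
S_K\le C_Kn^{2/3},\qquad M_1(|z|^3I_K)\le C_KS_K^{3/4}.
\end{equation}

\begin{lemma}\label{lem:conc}
If $|t(\zeta,z)|\le\bar t(U,z)$ with $\bar t$ bounded, then $M|\sum_i(t-\Pi t)(\zeta_i,Z_i)|\le2M_1(\bar t^{\,2})^{1/2}$.
\end{lemma}

\begin{proof}
Let $Y$ be the sum and $B=\sum_i\bar t(U_i,Z_i)^2$. By (F2) and Hoeffding's lemma, $M(e^{s|Y|-s^2B/2})\le2$ for $s>0$. Since $x\le e^x$, it follows that $M|Y|\le sM(B)/2+2/s$. Now minimise over $s$.
\end{proof}

We next record some calculus. Let $p$ be the density of $U$. By Assumption \ref{ass}(i), $p_\omega$ and $1/p_\omega$ are regular, and $\partial_u=V^{-1}D$. Hence $p$ is positive and smooth, and $\Pi f$ is a smooth function of $u$ whenever $f$ is regular. For $\xi\in\T$, integration by parts gives $\nu(D\xi)=-\nu(U\xi)$. Applying this to $\xi$ multiplied by an arbitrary smooth function of $U$ shows that
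\begin{equation}\label{eq:ibp}
\Pi\xi=0\quad\Longrightarrow\quad\Pi D\xi=p^{-1}\{p\,\Pi(V\xi)\}'.
\end{equation}
This needs only one continuous derivative of $\xi$. For $\gamma\in C_c^2(\R)$ define
\[
\xi_\gamma=\frac{\gamma(U)(V-\Pi V)}{p(U)\var_\nu(V\mid U)},\qquad\text{so that}\qquad\Pi\xi_\gamma=0,\quad\Pi D\xi_\gamma=\gamma'/p .
\]
The next lemma says that the sizes of accepted increments are almost unrelated to the $\zeta_i$.

\begin{lemma}\label{lem:blind}
For every $K$, $S_K\le C_K(1+ns_n)$. If $f\in\T$ has $\nu(f)=0$, and $w$ is even with $|w(z)|\le z^21(|z|\le1)$, then
\[
M\Big|\sum_iw(Z_i)f(\zeta_i)\Big|\le C_f\{1+(ns_n)^{3/4}\}.
\]
\end{lemma}

\begin{proof}
Let $\gamma\in C_c^2(\R)$ be supported in $[-K,K]$ and put $K'=K+\sup|V|$. The function
\[
t(\zeta,z)=z^{-1}w(z)\{\xi_\gamma(\zeta)+\xi_\gamma(\zeta+z)\},\qquad t(\zeta,0)=0,
\]
is antisymmetric. By Taylor's theorem $\Pi t=w(z)\gamma'(U)/p(U)+e$, where
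\[
|e|\le|z|^3I_{K'}\,\Pi\sup_{0\le s\le1}|D^2\xi_\gamma(\zeta+sz)| .
\]

For the first claim take $w=z^21(|z|\le1)$ and $\gamma(u)=u(K^2-u^2)_+^5$. Put $d=(K-|U|)_+$ and $Y=M_1(z^2d^4I_K)<\infty$. The function $\gamma$ and its first two derivatives are bounded by $C(K-|u|)_+^3$, so
\[
|t|\le C|z|(d+|z|)^3I_{K'},\qquad|e|\le C|z|^3(d+|z|)^3I_{K'} .
\]
As $M_1(t)=0$, Lemmas \ref{lem:six} and \ref{lem:conc} give $|M_1(\Pi t)|\le C(1+Y)^{1/2}$. As $|z|^3d^3=(z^2d^4)^{3/4}(z^6)^{1/4}$, Lemma \ref{lem:six} and H\"older's inequality give $M_1(|e|)\le C(1+Y^{3/4})$. On the other hand $\gamma'(u)=(K^2-u^2)_+^4(K^2-11u^2)$, so
\[
-\gamma'(U)/p(U)\ge cd^4-C1(|U|\le K/3).
\]
Together these give $cY\le CS_{K/3}+C(1+Y^{3/4})$. Hence $S_{2K/3}\le CY\le C(1+S_{K/3})$, with constants depending on $K$. Since $\chi(0)>0$, we have $S_K\le Cns_n$ for small $K$, and repeated doubling proves the first claim.

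For the second claim take $\gamma(u)=\int_{-\infty}^up\,\Pi f$, which has compact support because $\nu(f)=0$. Then $\Pi t=\Pi(wf)+e$. Put $F=\sum_iw(Z_i)f(\zeta_i)$ and $T=\sum_it(\zeta_i,Z_i)$, and let $f$ vanish for $|U|>K$. Lemma \ref{lem:conc} applied to $wf-t$, together with \eqref{eq:holder}, gives
\[
M|F-T|\le C(S_{K'}^{1/2}+S_{K'}^{3/4}).
\]
Also $M|F-F^*|\le CM_1(|z|^3I_{K'})\le CS_{K'}^{3/4}$. Since $T^*=-T$,
\[
2F=(F-T)+(F-T)^*+(F-F^*).
\]
The result follows from (F1) and the first claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
The bound on $s_n$ is in \eqref{eq:holder}. We have $2n\D_n(f)=M_1[\{f(\zeta+z)-f(\zeta)\}^2]$. By (F1) and Lemma \ref{lem:six}, the part with $|z|>1$ is at most $4M_1\{f^21(|z|>1)\}\le C$. For $|z|\le1$ the integrand is $z^2(Df)^2+O(|z|^3I_K)$ for some $K$. The error contributes at most $C\{1+(ns_n)^{3/4}\}$, by \eqref{eq:holder} and Lemma \ref{lem:blind}. It remains to apply Lemma \ref{lem:blind} to the centred function $(Df)^2-2\D(f)\chi(U)$, with $w=z^21(|z|\le1)$.
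\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:scale}]
Enlarge the type to $(\omega,\tau)$, with $\tau$ independent and uniform on $\{1,2\}$ and log-density $\phi_\omega(r/\tau)-\log\tau$. Mark quantities in the enlarged model with a tilde. Given $U=u$, its law is a mixture over $\tau$ in which the weight of $\tau=1$ is locally bounded below, so it satisfies Assumption \ref{ass}.

Multiply coordinate $i$ of the original chain by $\tau_i$. Because $q$ is scale-free, the result is a first order algorithm for the enlarged model with the same $q$. Take $f\in\T$ with $\D(f)>0$, and put $f_j=1(\tau=j)f(\omega,r/\tau)$. Then
\[
\tilde\D_n(f_j)=\D_n(f)/2,\qquad\tilde\D(f_j)=\D(f)/(2j^2)\qquad(j=1,2).
\]
Applying Theorem \ref{thm:universal} to $f_1$ and $f_2$ and subtracting gives $n\tilde s_n\le C\{1+(n\tilde s_n)^{3/4}\}$. Thus $n\tilde s_n\le C$, and so $n\D_n(f)\le C$. Theorem \ref{thm:universal} for the original model now gives $ns_n\le C$.
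\end{proof}

\subsection{Section \ref{sec:optimal}}

By Assumption \ref{ass}(i), uniformly in $\zeta$,
\begin{equation}\label{eq:trap}
\Delta_z=z(U+U_z)/2-z^3W/12+O(z^4).
\end{equation}
Clearly $\nu(R^2)\le\nu(W^2)<\infty$. If $R=0$ almost surely, then \eqref{eq:trap} and $V=(U_z-U)/z+O(z)$ express $\Delta_z$ as a function of $(U,U_z)$ up to $O(z^4)$. This contradicts Assumption \ref{ass}(iii), so $\theta_*>0$.

\begin{proof}[Proof of Theorem \ref{thm:bound}]
\emph{Step 1: truncation.} Fix $L\ge1$, write $\bar z=z1(|z|\le Ln^{-1/6})$, and put
\[
B_2=n^{-2/3}\sum_i\bar Z_i^2,\qquad B_6=\sum_i\bar Z_i^6 .
\]
By H\"older's inequality $B_2\le B_6^{1/3}\le L^2$. For every $f\in L^1(\nu)$,
\begin{equation}\label{eq:lln}
M\Big|n^{-2/3}\sum_i\bar Z_i^2f(\zeta_i)-\nu(f)B_2\Big|\to0,\qquad M\Big|\sum_i\bar Z_i^6f(\zeta_i)-\nu(f)B_6\Big|\to0 .
\end{equation}
Indeed, for centred $f\in\T$ both quantities are $O(n^{-1/6})$, by Lemma \ref{lem:blind} with $w=\bar z^2$ and $w=n^{2/3}L^{-4}\bar z^6$. Such $f$ are dense among the centred functions in $L^1(\nu)$. The weights are at most $L^6/n$ and $M\le\PP$, so \eqref{eq:lln} follows.

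Since $z^2\le n^{2/3}L^{-4}z^6$ for $|z|>Ln^{-1/6}$, Lemma \ref{lem:six} and \eqref{eq:lln} give
\begin{equation}\label{eq:trunc}
\limsup_{n\to\infty}|n^{1/3}s_n-M(B_2)|\le CL^{-4}.
\end{equation}

\emph{Step 2: a test for the direction of time.} Let $\kappa\in C_c^\infty(\R)$ have values in $[0,1]$ and equal one on a large interval. Put $m_j=\nu\{\kappa(U)^jR^2\}/144>0$ for $j=1,2$, and
\[
\xi=-\kappa(U)R/12,\qquad\xi_1=-\Pi D^2\xi/8,\qquad t(\zeta,z)=\bar z^3\xi(\zeta+z/2)+\bar z^5\xi_1(\zeta+z/2).
\]
Then $\xi,\xi_1\in\T$ and $t$ is antisymmetric. By the definition of $R$ we have $\Pi\xi=\Pi(V\xi)=0$, and so $\Pi D\xi=0$ by \eqref{eq:ibp}. The terms of order three, four and five in the expansion of $\Pi t$ therefore vanish. Uniformly,
\[
\Pi t=\bar z^6f_0+O(|\bar z|^7),\qquad\Pi(t^2)=\bar z^6\Pi(\xi^2)+O(|\bar z|^7),\qquad f_0=\Pi(D^3\xi/48+D\xi_1/2).
\]
Integration by parts gives
\begin{align*}
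\nu(D^3\xi)&=-\nu\{\xi(W+3UV+U^3)\}=-\nu(\xi W)=12m_1,\\
\nu(D\xi_1)&=-\nu(U\xi_1)=\nu(UD^2\xi)/8=-\nu(D^3\xi)/8 .
\end{align*}
Hence $\nu(f_0)=-m_1/2$, while $\nu(\xi^2)=m_2$.

Let $T=\sum_it(\zeta_i,Z_i)$. Under $\PP$ and given $(\bU,Z)$, this is a sum of independent terms of size $O(n^{-1/2})$. By \eqref{eq:lln} there are $(\bU,Z)$-measurable events $\mathcal A_n$ with $M(\mathcal A_n^c)\to0$ on which, uniformly, the conditional mean of $T$ is $-m_1B_6/2+o(1)$ and its conditional variance is $m_2B_6+o(1)$. For $\delta>0$, the Berry--Esseen theorem gives
\[
\PP(T\ge0\mid\bU,Z)=\Phi\big(-m_1m_2^{-1/2}B_6^{1/2}/2\big)+o(1)
\]
uniformly on $\mathcal A_n\cap\{B_6\ge\delta\}$.

\emph{Step 3: the bound.} Let $G=G(Z)\in[0,1]$ satisfy $G(-z)=G(z)$. As $T$ is antisymmetric, (F1) and (F2) give
\[
M\{G1(B_6\ge\delta)\}\le2M\{G1(B_6\ge\delta,T\ge0)\}\le2\E[G1(B_6\ge\delta)1_{\mathcal A_n}\PP(T\ge0\mid\bU,Z)]+2M(\mathcal A_n^c).
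\]
Write $\alpha(x)=2\Phi(-\theta_*x^{1/2}/2)$. On $\{B_6<\delta\}$ use $M\le\PP$ and $1\le\alpha(B_6)+C\delta^{1/2}$. Let $n\to\infty$, then $\delta\to0$ and $\kappa\uparrow1$, so that $m_1m_2^{-1/2}\to\theta_*$. We obtain
\begin{equation}\label{eq:key}
\sup_G\big(M(G)-\E[G\alpha(B_6)]\big)\to0 .
\end{equation}
Now let $L=L_n\to\infty$ so slowly that \eqref{eq:key} still holds after multiplication by $L_n^2$, and that $n^{1/3}s_n-M(B_2)\to0$. This is possible by \eqref{eq:trunc}. Taking $G=B_2/L_n^2$ gives
\begin{equation}\label{eq:chain}
n^{1/3}s_n\le\E[B_2\alpha(B_6)]+o(1),\qquad B_2\alpha(B_6)\le h(B_6^{1/6})\le h_* .
\end{equation}
This proves the first claim.

\emph{Step 4: the case of equality.} Suppose that $n^{1/3}s_n\to h_*$. By \eqref{eq:chain}, both $B_2\alpha(B_6)$ and $h(B_6^{1/6})$ tend to $h_*$ in $\PP$-probability. As $h$ has a unique maximiser and vanishes at $0$ and $\infty$, we get $B_6\to\ell_*^6$ and then $B_2\to\ell_*^2$. With $\rho_i=n^{1/3}\bar Z_i^2/\ell_*^2$,
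\[
\frac1n\sum_i(\rho_i-1)^2(\rho_i+2)=\frac{B_6}{\ell_*^6}-3\frac{B_2}{\ell_*^2}+2\to0,
\]
which proves the claim about the increments.

The acceptance rate is $M(1)$, and \eqref{eq:key} with $G=1$ gives $\limsup M(1)\le\alpha_*$. Conversely, for $\epsilon>0$, \eqref{eq:key} and \eqref{eq:chain} give
\[
M(B_2)\le(\ell_*^2+\epsilon)M(1)+h_*\PP(B_2>\ell_*^2+\epsilon)+o(1).
\]
Hence $\liminf M(1)\ge h_*/\ell_*^2=\alpha_*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:attain}]
Put $\Gamma=-W/12+b'(U)V-2a(U)$ and
\[
\rho(\zeta,z)=\Delta_z+\log k(U_z,-z)-\log k(U,z).
\]
By \eqref{eq:k} and \eqref{eq:trap}, $\rho=z^3\Gamma+\log\{c(z)/c(-z)\}+O(z^4)$ uniformly in $\zeta$. Write $k=k(U,z)$. By Assumption \ref{ass}(i), $U$ has Gaussian tails uniformly in the type, so $\nu(|k-1|)=O(|z|)$. By \eqref{eq:shift},
\begin{equation}\label{eq:one}
\nu(ke^\rho)=\nu\{k(U,-z)\},
\end{equation}
and this equals $1=\nu(k)$. The identity determines the constant term in $\rho$, giving $\rho=z^3\{\Gamma-\nu(\Gamma)\}+O(z^4)$. Expanding it to second order then gives
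\begin{equation}\label{eq:moments}
\nu(k\rho^2)=\theta^2z^6+O(|z|^7),\qquad\nu(k\rho)=-\theta^2z^6/2+O(|z|^7).
\end{equation}

By \eqref{eq:prior} there are events $\mathcal G_n$, depending only on $X$ and with probability tending to one, on which every prior ratio that step 2 can encounter is uniformly $1+o(1)$. In the product case $\mathcal G_n$ is the whole space. Also $\max_i|U_i|\le\log n$ with probability tending to one. When both events hold, the minimum with one is inactive in both directions for large $n$, because $\lambda<1$.

The reversed scan passes through the same intermediate states as the forward scan. The probabilities of staying put therefore cancel in step 3, and so do the prior ratios. With probability tending to one, the logarithm of the acceptance ratio is thus $Y_n=\sum_i\rho(\zeta_i,Z_i)$.

Work on $\mathcal G_n$. Condition on the order, on $(\zeta_j,Z_j)$ for the coordinates visited before $i$, and, outside the product case, on $X$. The two prior ratios at step $i$ are then fixed, and $\zeta_i$ has law $\nu$. The minimum in step 2 can be active only if $|U_i|\ge c/\sigma$, which affects the expectations below by $o(1/n)$. By \eqref{eq:moments} the conditional characteristic function of $\rho(\zeta_i,Z_i)$ at $s$ is, uniformly,
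\[
1-(\mathrm is+s^2)\lambda\theta^2\ell^6/(2n)+o(1/n).
\]
Iterating over the scan shows that $Y_n\Rightarrow N(-\lambda\theta^2\ell^6/2,\lambda\theta^2\ell^6)$. The acceptance rate therefore tends to $2\Phi(-\lambda^{1/2}\ell^3\theta/2)$; see \cite[Proposition 2.4]{rgg}.

Under the same conditioning, the bounded variables $\chi(U_i)1(Z_i\ne0)$ have mean $\lambda+o(1)$. Their average tends to $\lambda$ in probability, by orthogonality of martingale differences. This proves \eqref{eq:speed}.

The maximum of \eqref{eq:speed} over $\ell$ is $C_h\lambda^{2/3}\theta^{-2/3}$. Multiplying the right-hand sides of \eqref{eq:ab} by a cut-off $\kappa$ gives $\Gamma=-\{W-\kappa(U)(W-R)\}/12$, which tends to $-R/12$ in $L^2(\nu)$ as $\kappa\uparrow1$. Letting $\lambda\uparrow1$ shows that the supremum is at least $h_*$, and Theorem \ref{thm:bound} gives the reverse inequality. A diagonal argument proves the last claim.
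\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
Repeat the proof of \eqref{eq:speed} with $k=e^{zu/2}$, for which $\rho=-z^3W/12+O(z^4)$. The prior ratios equal one, so \eqref{eq:moments} is needed only after summing over $z=\pm\sigma$. In that form it follows from $\sum_{z=\pm\sigma}\nu\{k(e^\rho-1)\}=0$, which is a consequence of \eqref{eq:one}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
For a reversible kernel with Dirichlet form $\cE$, the asymptotic variance of a centred function $f$ is
\begin{equation}\label{eq:variational}
\sup_{G\in L^2(\pi_n)}\{4\pi_n(fG)-2\cE(G)\}-\pi_n(f^2).
\end{equation}
This is the variational form of the spectral formula in \cite{kv}.

By strong log-concavity and the Poincar\'e inequality, $(-\cL)^{-1}$ is bounded on $L_0^2$. Moreover $\cL\T$ is dense in $L_0^2$. Indeed, let $F\in L_0^2$ be orthogonal to $\cL\{1_A(\omega)\gamma(U)\}$ for all measurable $A$ and $\gamma\in C_c^\infty(\R)$. Then $D(e^\phi DF)=0$ weakly for almost every $\omega$. The only square integrable solutions are constant in $r$, so $F=0$. We can therefore choose $g\in\T$ with $\|f+\cL g\|_{L^2(\nu)}\le\delta$, and as $\delta\to0$,
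\begin{equation}\label{eq:core}
2\D(g)\to v(f),\qquad2\nu(fg)\to v(f).
\end{equation}

(i) Take $G=n^{1/3}g(\zeta_i)/h_*$ in \eqref{eq:variational} and average over $i$ and the types. Theorems \ref{thm:universal} and \ref{thm:bound} give $\limsup n^{1/3}\D_n(g)\le h_*\D(g)$. Hence $\liminf n^{-1/3}v_n(f)\ge\{4\nu(fg)-2\D(g)\}/h_*$, and we conclude by \eqref{eq:core}.

(ii) Let $P_1$ be Algorithm \ref{alg} with fixed parameters and limit $h_1$ in \eqref{eq:speed}. Let $P_2$ and $P_3$ be the kernels of Lemma \ref{lem:poincare} below, and put $P=(1-2\eta)P_1+\eta P_2+\eta P_3$ with $\eta$ small. Write $\cE_j$ and $\cE$ for the Dirichlet forms of $P_j$ and $P$, given the types. By exchangeability we can regard $f$ and $g$ as functions of $\zeta_1$. Put
\[
F=f-h_1^{-1}n^{1/3}(I-P_1)g .
\]
Then $\pi_n(F)=0$ and $\|F\|_\infty=O(n^{1/3})$, and $\limsup\E[F^2]\le\delta^2$ by Lemma \ref{lem:generator}. If $n^{1/3}\cE(G)\le1$, then the Cauchy--Schwarz inequality for $\cE_1$ and Lemma \ref{lem:poincare} give
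\[
|\pi_n(fG)|\le h_1^{-1}\left\{\frac{n^{1/3}\cE_1(g)}{1-2\eta}\right\}^{1/2}+C\eta^{-1/2}\{\pi_n(F^2)^{1/2}+o(1)\}.
\]
By \eqref{eq:variational}, the asymptotic variance is at most $2n^{1/3}$ times the square of the right-hand side. By Theorem \ref{thm:universal}, $n^{1/3}\E[\cE_1(g)]\to h_1\D(g)$. Minkowski's inequality over the types therefore gives
\[
\limsup_{n\to\infty}\{n^{-1/3}v_n(f)\}^{1/2}\le\left\{\frac{2\D(g)}{h_1(1-2\eta)}\right\}^{1/2}+C\eta^{-1/2}\delta .
\]
Let $\delta\to0$ and use \eqref{eq:core}. By Theorem \ref{thm:attain} we can choose $P_1$ and $\eta$, independently of $f$, so that $h_1(1-2\eta)\ge h_*/(1+\epsilon)$.
\end{proof}

\section{Technical results}

Both lemmas concern the product case.

\begin{lemma}\label{lem:generator}
Let $P_1$ be the kernel of Algorithm \ref{alg} with $\sigma=\ell n^{-1/6}$, and let $h_1$ be the limit in \eqref{eq:speed}. For $g\in\T$, regarded as a function of $\zeta_1$, we have $n^{1/3}(P_1-I)g-h_1\cL g\to0$ in $L^2(\nu^{\otimes n})$.
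\end{lemma}

\begin{proof}
The increment $g(\zeta_1+Z_1)-g(\zeta_1)$ is $O(\sigma)$ and vanishes unless $U_1$ lies in a fixed compact set. On that set the first coordinate contributes $O(\sigma^3)$ to the logarithm of the acceptance ratio, and $k(u,z)=1+zu/2+O(z^2)$. Hence, uniformly,
\[
(P_1-I)g=\lambda\sigma^2\cL g(\zeta_1)\,\bar\alpha_n+O(\sigma^3),
\]
where $\bar\alpha_n$ is the acceptance probability computed from coordinates $2,\dots,n$, conditionally on $\bz$.

When $\max_i|U_i|\le\log n$, these coordinates contribute $\sum_{i\ge2}\rho(\zeta_i,Z_i)$. Given $\bz$ the terms are independent and $O(\sigma^3)$. The probabilities of $Z_i=\sigma$ and $Z_i=-\sigma$ differ by $O\{\sigma(1+|U_i|)\}$, so the conditional means of the terms are $O\{\sigma^4(1+|U_i|)\}$. The sum of these means therefore has variance $O(n\sigma^8)\to0$. By \eqref{eq:moments} and Chebyshev's inequality, the conditional mean and variance of the sum converge in probability to $-\lambda\theta^2\ell^6/2$ and $\lambda\theta^2\ell^6$. The Berry--Esseen theorem gives $\bar\alpha_n\to2\Phi(-\lambda^{1/2}\ell^3\theta/2)$ in probability, and bounded convergence completes the proof.
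\end{proof}

The last lemma uses the conductance method of \cite{ls}, which was applied to the Langevin algorithm in \cite{chewi}. We need two facts from \cite[Theorem 1 and Section 3]{alpw}. They hold whenever the eigenvalues of $-\nabla^2\log\pi_n$ lie in a fixed compact subset of $(0,\infty)$. First, the Gaussian random walk Metropolis with proposal variance $1/n$ has spectral gap at least $c/n$. Second, every measurable partition $A_1,A_2,A_3$ of $\R^n$ satisfies
\begin{equation}\label{eq:iso}
\pi_n(A_3)\ge c\operatorname{dist}(A_1,A_2)\min\{\pi_n(A_1),\pi_n(A_2)\}.
\end{equation}

\begin{lemma}\label{lem:poincare}
Let $P_2$ be the Metropolis-adjusted Langevin kernel with step size $\sigma=\ell_0n^{-1/6}$, and let $P_3$ be the random walk kernel above. If $\ell_0$ is small enough then for all large $n$, all types, all bounded $F$ with $\pi_n(F)=0$ and all $G\in L^2(\pi_n)$,
\[
|\pi_n(FG)|\le C\{\pi_n(F^2)^{1/2}+n^{-1}\|F\|_\infty\}\,[n^{1/3}\{\cE_2(G)+\cE_3(G)\}]^{1/2}.
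\]
\end{lemma}

\begin{proof}
Fix the types. All constants below are uniform in them. One coordinate of the Langevin proposal moves by $Z=\sigma^2U/2+\sigma N$, with $N$ standard Normal. By \eqref{eq:trap} its log acceptance ratio is
\[
\rho=\Delta_Z-\frac Z2(U+U_Z)-\frac{\sigma^2}8(U_Z^2-U^2)=-\sigma^3\left(\frac{N^3W}{12}+\frac{NUV}4\right)+O\{\sigma^4(1+|U|+|N|)^4\}.
\]
Thus $\mu_1=\E[\rho\mid\zeta]=O\{\sigma^4(1+|U|)^4\}$ and $\mu_2=\E[\rho^2\mid\zeta]=O\{\sigma^6(1+|U|)^8\}$. Reversing the move shows that $\E[\rho]=\E[\rho(1-e^\rho)1(\rho<0)]$, as in \cite{vk}, so $|\E[\rho]|\le\E[\rho^2]\le C\sigma^6$.

The rejection probability at $x$ is at most $|\sum_i\mu_1(\zeta_i)|+\{\sum_i\mu_2(\zeta_i)\}^{1/2}$. Both sums have mean $O(\ell_0^6)$ under $\pi_n$. By the Marcinkiewicz--Zygmund inequality their fluctuations are $O(n^{-1/6})$ in $L^j(\pi_n)$ for every finite $j$. For small $\ell_0$ and large $n$, the rejection probability is therefore at most $1/8$ on a set $\mathcal G$ with $\pi_n(\mathcal G^c)\le n^{-4}$.

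The proposal mean is $1$-Lipschitz, so proposals from points at distance at most $\sigma/4$ are within $1/8$ in total variation. If both points lie in $\mathcal G$, their transition laws are within $3/8$. Let $n^{-3}\le\pi_n(A)\le1/2$, put
\[
A_1=\{x\in A\cap\mathcal G:P_2(x,A^c)<1/4\},\qquad A_2=\{x\in A^c\cap\mathcal G:P_2(x,A)<1/4\},
\]
and let $A_3$ be the rest of $\R^n$. Then $\operatorname{dist}(A_1,A_2)\ge\sigma/4$. Either $\pi_n(A_3)\ge\pi_n(A)/2$, or both $A_1$ and $A_2$ have mass at least $\pi_n(A)/2$. In both cases $\pi_n(A_3)\ge c\sigma\pi_n(A)$, using \eqref{eq:iso} in the second. By reversibility,
\begin{equation}\label{eq:cond}
\int_AP_2(x,A^c)\pi_n(dx)\ge\pi_n(A_3\cap\mathcal G)/8\ge cn^{-1/6}\pi_n(A).
\end{equation}

Subtract a median from $G$ and treat its positive and negative parts separately. We can then assume that $G\ge0$ and $\pi_n(G>0)\le1/2$. Let $\tau=\inf\{t\ge0:\pi_n(G>t)\le n^{-3}\}$, and put $G_1=\min(G,\tau)$ and $G_2=(G-\tau)_+$. None of these operations increases a Dirichlet form. Integrating \eqref{eq:cond} over the level sets of $G_1^2$ gives
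\[
cn^{-1/6}\pi_n(G_1^2)\le\frac12\iint|G_1(x)^2-G_1(x')^2|\,\pi_n(dx)P_2(x,dx')\le\{2\cE_2(G)\pi_n(G_1^2)\}^{1/2},
\]
so $\pi_n(G_1^2)\le Cn^{1/3}\cE_2(G)$. The function $G_2$ vanishes outside a set of mass at most $n^{-3}$, so the spectral gap of $P_3$ gives
\[
\pi_n(G_2)^2\le n^{-3}\pi_n(G_2^2)\le Cn^{-2}\cE_3(G).
\]
The result follows from $|\pi_n(FG)|\le\pi_n(F^2)^{1/2}\pi_n(G_1^2)^{1/2}+\|F\|_\infty\pi_n(G_2)$.
\end{proof}

\end{document}
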